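# A Sharp Maximal Inequality for Supermartingales with Stationary Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a semimartingale with $Y_0=0$ and stationary increments, such that $Y_t+\mu t$ is a supermartingale and $E[Y,Y]_t\le\sigma^2t$, and let $\gamma=\mu/\sigma^2>0$. It is shown that the supremum of $Y$ is at least $a>0$ with probability at most $1/(1+2\gamma a)$. A two-state construction shows that this cannot be lowered for any $a$. Thus stationarity doubles the parameter in Hajek's bound $1/(1+\gamma a)$. A second construction shows that Kingman's bound $1/(2\gamma)$ on the expected supremum fails for this class of processes. The best bound is $K/\gamma$, where $2<K\le4$.

**Keywords:** maximal inequality; stationary increments; drift; martingale; Kingman's bound.

## 1 Introduction

Continuous-time processes are càdlàg and adapted to a filtration satisfying the usual conditions. Standard facts about semimartingales are taken from [11]. Throughout, $Y$ is a semimartingale with $Y_0=0$ and quadratic variation $[Y,Y]$, and $Y^*=\sup_{t\ge0}Y_t$. The constants $\mu$ and $\sigma^2$ are positive, and $\gamma=\mu/\sigma^2$. Hajek [8] considered the following two conditions, of which the second implies the first.

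**Condition 1.1.** $Y+\gamma[Y,Y]$ is a supermartingale.

**Condition 1.2.** Both $Y_t+\mu t$ and $[Y,Y]_t-\sigma^2t$ are supermartingales.

He proved that under either condition
$$P\{Y^*\ge a\}\le\frac1{1+\gamma a},\qquad a\ge0.\tag{1.1}$$
He also showed that Condition 1.2 permits equality at any given $a$, and permits $E[Y^*]=\infty$. In contrast, if Condition 1.2 holds and the increments are stationary and independent, Kingman's bound [9] gives $E[Y^*]\le1/(2\gamma)$.

Hajek's examples are tuned to the time origin, since the jump they attempt grows as time passes. This suggests asking how far (1.1) can be improved by stationarity alone. Say that $Y$ has *stationary increments* if the law of $(Y_{s+t}-Y_s:t\ge0)$ is the same for all $s\ge0$. For such processes, the quadratic variation only needs to be controlled in expectation.

**Condition 1.3.** $Y$ has stationary increments, $Y_t+\mu t$ is a supermartingale, and $E[Y,Y]_t\le\sigma^2t$ for all $t\ge 0$.

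The main result is the following.

**Proposition 1.4.** *Let $\mu,\sigma^2,a>0$.*

*(a) Under Condition 1.3,*
$$P\{Y^*\ge a\}\le\frac1{1+2\gamma a}.\tag{1.2}$$

*(b) For every $\epsilon>0$, some process satisfying Condition 1.3 has $P\{Y^*\ge a\}\ge\frac1{1+2\gamma a}-\epsilon$. It can be taken to be an additive functional of a stationary two-state Markov chain.*

For independent increments, (1.2) can be deduced from Kingman's bound (see Section 6.2). That deduction is unavailable in general, because Kingman's bound fails by a factor greater than four.

**Proposition 1.5.** *Let $K$ be the supremum of $\gamma E[Y^*]$ over all processes satisfying Condition 1.3. Then $2<K\le4$.*

By rescaling space and time, $K$ does not depend on $\mu$ or $\sigma^2$. Its exact value is not determined here.

The examples behind these two propositions accumulate quadratic variation in short bursts, which Condition 1.2 forbids. The next proposition describes the effect of adding stationarity to Hajek's own conditions.

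**Proposition 1.6.** *Let $a>0$ and $x=\gamma a$.*

*(a) The supremum of $P\{Y^*\ge a\}$ over processes with stationary increments satisfying Condition 1.1 is $1/(1+x)$.*

*(b) The corresponding supremum for Condition 1.2 is a function $f(x)$ such that*
$$e^{-2x}\le f(x)\le\frac1{1+2x},\qquad\lim_{x\to\infty}xf(x)=\frac14.$$

Letting $x\to0$ shows that the constant 2 in (1.2) cannot be increased even under Condition 1.2.

Section 2 gives the constructions, which prove all the lower bounds. Section 3 proves the upper bounds, mainly by averaging over starting times. Section 4 treats discrete time, Section 5 comments on the proofs, and Section 6 describes earlier work.

## 2 The constructions

**Example 1: Proof of Proposition 1.4(b).** Let $J$ be a stationary Markov chain on $\{0,1\}$ that leaves state $i$ at rate $\lambda_i$, where $a\lambda_1>\mu$. Set
$$u_0=\mu+a\lambda_0,\qquad u_1=a\lambda_1-\mu,$$
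and define
$$L_t=\int_0^t\big(u_1J_s-u_0(1-J_s)\big)\,ds,\qquad Y_t=L_t+a(J_t-J_0).$$
In state 0, the process $Y$ descends until it jumps up by $a$. In state 1, it climbs until it jumps down by $a$. Its increments are stationary. Its drift, including the compensator of the jumps, is $-\mu$ in both states, so $Y_t+\mu t$ is a martingale. Jumps occur at mean rate $2/(\lambda_0^{-1}+\lambda_1^{-1})$. Hence Condition 1.3 holds if
$$\frac1{\lambda_0}+\frac1{\lambda_1}=\frac{2a^2}{\sigma^2}.\tag{2.1}$$

Let
$$\rho=\frac{\lambda_0u_1}{\lambda_1u_0}<1,\qquad\theta=\frac{\lambda_1(1-\rho)}{u_1}>0.$$
Then $u_0\theta\rho=\lambda_0(1-\rho)$ and $u_1\theta=\lambda_1(1-\rho)$. These identities say that $e^{\theta L_t}\rho^{1-J_t}$ is a martingale. It is bounded by one up to the time $T=\inf\{t:L_t>0\}$.

If $T<\infty$, then $L_T=0$ and $J_T=1$. Also $L_t/t\to-\mu$ almost surely. Optional stopping therefore gives $P(T<\infty\mid J_0=0)=\rho$. On the event $\{J_0=0,\,T<\infty\}$ we have $Y_T=a$, so
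$$P\{Y^*\ge a\}\ge\frac{\lambda_1}{\lambda_0+\lambda_1}\,\rho.$$
Let $\lambda_1\to\infty$ subject to (2.1). Then $\lambda_0\to\sigma^2/(2a^2)$ and $u_1/\lambda_1\to a$. The right side tends to
$$\frac{\sigma^2/(2a)}{\mu+\sigma^2/(2a)}=\frac1{1+2\gamma a}.$$

The remaining examples use the following device. Given a process on $[0,\ell]$ that starts at zero, join independent copies of it end to end to obtain a process $\tilde Y$. Let $\Theta$ be independent, uniform on $[0,\ell]$, and revealed at time zero. The process $Y_t=\tilde Y_{\Theta+t}-\tilde Y_\Theta$ has stationary increments. Call it the *stationary repetition* of the given process.

**Example 2: The lower bound in Proposition 1.5.** Take $\mu=1$. Let $B$ be a nonzero $L^2$-bounded martingale with $B_t=0$ for $t\le0$, and put
$$I=\int_{-\infty}^\infty\sup_{t\ge s}\big(B_t-B_s-(t-s)\big)\,ds.$$
The stationary repetition of $(B_{t-\ell}-t:0\le t\le2\ell)$ satisfies Condition 1.3 with $\sigma^2=E[B_\infty^2]/(2\ell)$. For this process,
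$$E[Y^*]\ge\frac1{2\ell}\,E\int_{-\ell}^\ell\sup_{s\le t\le\ell}\big(B_t-B_s-(t-s)\big)\,ds.$$
Letting $\ell\to\infty$ gives
$$K\ge E[I]/E[B_\infty^2].\tag{2.2}$$

The building block for $B$ is the martingale of Dubins and Gilat [4], in the form given in [8, Section 6.2]. For $\frac12<c<1$ and $U$ uniform on $[0,1]$, let $H=(1-U)^{c-1}$ and
$$Q_t=\begin{cases}(1-t)^{c-1},&0\le t<U,\\ cH,&U\le t\le1.\end{cases}$$
The martingale $Q-1$ has supremum $m=H-1$, and it ends at distance $g=(1-c)H$ below that supremum. Since $E[H]=1/c$ and $E[H^2]=1/(2c-1)$,
$$\operatorname{Var}(Q_1)=E[g^2]=\beta,\qquad \tfrac12E[m^2]=E[mg]=\frac\beta c,\qquad\text{where }\beta=\frac{(1-c)^2}{2c-1}.\tag{2.3}$$

Let $(C_t:0\le t\le1)$ be an independent square integrable martingale with $C_0=0$ and supremum $W$. Define $B$ in three stages, after which it is constant.

1. Run $Q-1$, compressed into the time interval $[0,\epsilon]$.
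2. Stay constant for time $g/2$.
3. Add the increments of $gC$, compressed into a further interval of length $\epsilon$.

Then $B$ is a martingale and $E[B_\infty^2]=\beta(1+E[C_1^2])$. In $I$, retain only the times $s<0$ and the times in the second stage. Monotone convergence gives
$$\liminf_{\epsilon\downarrow0}E[I]\ge E\left[\tfrac12\big(m+g(W-\tfrac32)^+\big)^2+g^2\int_0^{1/2}(W-u)^+du\right].$$
Substitute this in (2.2), use (2.3), and let $c\downarrow\frac12$. The result is
$$K\ge\frac{2+E[\Phi(W)]}{1+E[C_1^2]},\tag{2.4}$$
where $\Phi$ is continuous, $\Phi(0)=0$, and
$$\Phi'(w)=\begin{cases}\min\{w,\frac12\},&0<w<\frac32,\\ w+1,&w>\frac32.\end{cases}$$
The choice $C=0$ already gives $K\ge2$.

For strict inequality, let $C$ first follow a time-changed Brownian motion until it leaves $(-\kappa,\frac32)$. If it leaves at $-\kappa$, it stops. Otherwise it continues with the increments of $\frac52Q'$, where $Q'$ is an independent Dubins–Gilat martingale with parameter $c'$ and supremum $H'$. In the latter case $W+1=\frac52H'$.

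The Brownian stage has variance $3\kappa/2$, and it reaches $w\in[0,\frac32]$ with probability $\kappa/(\kappa+w)$. Also
$$\tfrac12E[H'^2-1]-2\operatorname{Var}(Q'_1)=1-c'.$$
Therefore
$$E[\Phi(W)]-2E[C_1^2]=\int_0^{3/2}\frac{\kappa\min\{w,\frac12\}}{\kappa+w}\,dw+\frac{25}4\cdot\frac{\kappa(1-c')}{\kappa+\frac32}-3\kappa.$$
Divide by $\kappa$, and let $\kappa\downarrow0$ and $c'\downarrow\frac12$. The limit is $\frac12\ln3-\frac5{12}>0$. So the right side of (2.4) exceeds 2 for a suitable $C$.

**Example 3: The lower bounds in Proposition 1.6.** Hajek's Example 1 in [8] satisfies Condition 1.1 and hits $a$ with probability $1/(1+x)$. Precede its first $\ell$ units of time by a constant stretch of length $\ell^2$, and take the stationary repetition. Condition 1.1 is preserved. The process starts in the constant stretch with probability $\ell/(\ell+1)$. Letting $\ell\to\infty$, and using (1.1) for the upper bound, proves part (a).

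In part (b), the supremum depends only on $x$ by scaling. Brownian motion with drift $-\mu$ and variance rate $\sigma^2$ gives $f(x)\ge e^{-2x}$.

Next let $Y$ jump up by $2a$ at the points of a Poisson process of rate $\lambda=\sigma^2/(4a^2)$, and let it descend at speed $\mu+2a\lambda$ between jumps. Condition 1.2 holds. Level $a$ is reached if the first jump comes before time $a/(\mu+2a\lambda)$. Hence
$$f(x)\ge1-\exp\Big(-\frac1{4x+2}\Big),$$
so $\liminf_{x\to\infty}xf(x)\ge\frac14$.

## 3 Reformulation and proofs of the upper bounds

Stationarity allows the starting time to be averaged. The averaged inequalities hold for arbitrary martingale differences, and it is convenient to prove them in that form.

Let $X_1,\dots,X_N$ be square integrable martingale differences for a filtration $(\mathcal F_n:0\le n\le N)$, and write $E_n$ for conditional expectation given $\mathcal F_n$. For $\delta>0$ let
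$$S_n=\sum_{i=1}^n(X_i-\delta),\qquad v=\frac1N\sum_{n=1}^NE[X_n^2].$$
For $0\le n<N$ let
$$V_n=\max_{n<j\le N}(S_j-S_n),\qquad Z_n=V_n^+,$$
and let $Z_N=0$. Then $V_{n-1}=X_n-\delta+Z_n$.

**Proposition 3.1.** *In this setting:*

*(a) For $a\ge0$,*
$$\frac1N\sum_{n=0}^{N-1}P\{V_n\ge a\}\le\frac v{v+\delta^2+2\delta a}.$$

*(b)*
$$\frac1N\sum_{n=0}^{N-1}E[Z_n]\le\frac{4v}\delta.$$

*Proof. (Proof of (a))* We construct $\xi_N,\dots,\xi_0\in L^2$ by backward induction so that
$$E_n[\xi_n]=0,\qquad E_n\big[(\xi_n-y)\mathbf 1_{\{Z_n\ge y\}}\big]\ge0\tag{3.1}$$
for every integrable $\mathcal F_n$-measurable $y$. The choice $\xi_N=0$ satisfies (3.1).

Given $\xi_n$, let $\eta=X_n-\delta+\xi_n$, so that $E_{n-1}[\eta]=-\delta$. If $y$ is integrable and $\mathcal F_{n-1}$-measurable, then (3.1), applied to $y-X_n+\delta$, gives
$$E_{n-1}\big[(\eta-y)\mathbf 1_{\{V_{n-1}\ge y\}}\big]\ge0.\tag{3.2}$$

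Consider the function $k\mapsto E_{n-1}[(-k-\eta)^+]$ on $[0,\infty)$, computed from a regular conditional distribution of $\eta$. It is continuous and nonincreasing, it is at least $\delta$ at zero, and it tends to zero. Let $k=k_{n-1}$ be the smallest point at which it equals $\delta$. This point is $\mathcal F_{n-1}$-measurable. Define
$$D=(-k-\eta)^+,\qquad\xi_{n-1}=\eta+D=\max\{\eta,-k\}.$$
Then $0\le D\le|\eta|$ and $E_{n-1}[D]=\delta$. Thus $\xi_{n-1}\in L^2$ and $E_{n-1}[\xi_{n-1}]=0$.

On $\{y\le0\}$, the second part of (3.1) at time $n-1$ follows from the first part. On $\{y>0\}$ it follows from (3.2), because $\xi_{n-1}\ge\eta$ and the events $\{Z_{n-1}\ge y\}$ and $\{V_{n-1}\ge y\}$ agree there. This completes the induction.

Now compute $E[\eta^2]$ in two ways. Orthogonality gives
$$E[\eta^2]=E[X_n^2]+\delta^2+E[\xi_n^2].$$
On the other hand, $\eta=\xi_{n-1}-D$ and $\xi_{n-1}D=-kD$, so
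$$E[\eta^2]=E[\xi_{n-1}^2]+E[2\delta k+D^2].$$
Hence
$$E[2\delta k+D^2-\delta^2]=E[X_n^2]+E[\xi_n^2]-E[\xi_{n-1}^2].\tag{3.3}$$

To bound the left side from below, let
$$F=\{V_{n-1}<a\},\qquad q=q_{n-1}=P(F\mid\mathcal F_{n-1}),\qquad b=E_{n-1}[D\mathbf 1_F].$$
Taking $y=a$ in (3.2) and using $E_{n-1}[\eta]=-\delta$ yields
$$E_{n-1}[-\eta\mathbf 1_F]\ge\delta+a(1-q).$$
In particular, $q>0$ almost surely. Since $-\eta\le k+D$,
$$kq+b\ge\delta+a(1-q).\tag{3.4}$$
The Cauchy–Schwarz inequality gives $qE_{n-1}[D^2]\ge b^2$. Consequently
$$
\begin{aligned}
q\big(2\delta k+E_{n-1}[D^2]-\delta^2\big)&\ge2\delta\big(\delta+a(1-q)-b\big)+b^2-q\delta^2\\
&=(\delta^2+2\delta a)(1-q)+(\delta-b)^2.
\end{aligned}
$$
Drop the last square, divide by $q$, substitute in (3.3), and sum over $n$:
$$(\delta^2+2\delta a)\sum_{n=0}^{N-1}E\Big[\frac{1-q_n}{q_n}\Big]\le Nv-E[\xi_0^2]\le Nv.$$
Let $p$ be the average probability in (a). Since $(1-q)/q$ is convex in $q$, Jensen's inequality gives $(\delta^2+2\delta a)\,p/(1-p)\le v$. This is (a).

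*(Proof of (b))* Let $\tau(j)$ be the first time in $\{j,\dots,N\}$ at which $S$ attains its maximum over that set. Define
$$R_n=\#\{j:0\le j<n,\ \tau(j)\ge n\},\qquad d_n=E_n[R_n]-E_{n-1}[R_n].$$
Then $R_0=0$ and $0\le R_n\le R_{n-1}+1$. Since $Z_j=S_{\tau(j)}-S_j$,
$$\sum_{j=0}^{N-1}E[Z_j]=\sum_{n=1}^NE[R_n(X_n-\delta)]=\sum_{n=1}^NE[d_nX_n-\delta R_n].$$
Because $d_nX_n\le\delta d_n^2/16+4X_n^2/\delta$, it suffices to prove
$$\sum_{n=1}^NE[d_n^2]\le16\sum_{n=1}^NE[R_n].\tag{3.5}$$

For a bounded random variable $R\ge0$ with mean $m$, define
$$G(R)=\min_{c\ge0}E\big[3c^2+6cR+6((R-c)^+)^2\big],\qquad\Psi(R)=G(R)-m^2.$$
The expression minimized is strictly convex in $c$, with derivative $-6m$ at zero. Its minimizer satisfies
$$c+m=2E[(R-c)^+].$$
Since $m-c\le E[(R-c)^+]\le m$, it follows that $m/3\le c\le m$. In particular, $\Psi(R)\ge6cm-m^2\ge0$. Also $\Psi(0)=0$.

Let $0\le R\le R'$ be bounded, and set $R^\theta=R+\theta(R'-R)$. Write $m$ and $c$ for the mean and minimizer belonging to $R^\theta$. The objective is continuously differentiable in $(c,\theta)$ and has a unique, bounded minimizer. The envelope theorem therefore gives
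$$\frac d{d\theta}\Psi(R^\theta)=E[(R'-R)\psi],\qquad\psi=6c-2m+12(R^\theta-c)^+.$$
Here $\psi\ge0$ and $E[\psi]=12c+4m\le16m$. Integration over $\theta\in[0,1]$ yields
$$0\le\Psi(R')-\Psi(R)\le16\,\|R'-R\|_\infty\,E[R'].\tag{3.6}$$

Let $G_n$ and $\Psi_n$ denote these functionals evaluated on conditional laws given $\mathcal F_n$. The variables $R_n$ take finitely many values, so these laws are random probability vectors. Apply (3.6) conditionally, comparing $\min\{R_{n-1},R_n\}$ first with $R_{n-1}$ and then with $R_n$. This gives
$$\Psi_{n-1}(R_n)\le\Psi_{n-1}(R_{n-1})+16E_{n-1}[R_n].$$
The minimizer for $G_{n-1}(R_n)$ is also an admissible choice for $G_n(R_n)$, so $E[G_n(R_n)]\le E[G_{n-1}(R_n)]$. Hence
$$
\begin{aligned}
E[d_n^2]&=E\big[(E_n[R_n])^2-(E_{n-1}[R_n])^2\big]\\
&\le E[\Psi_{n-1}(R_n)]-E[\Psi_n(R_n)]\\
&\le16E[R_n]+E[\Psi_{n-1}(R_{n-1})]-E[\Psi_n(R_n)].
\end{aligned}
$$
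Summing over $n$ proves (3.5). ∎

*Proof of Proposition 1.4(a) and of the bound $K\le4$.* Write the Doob–Meyer decomposition as $Y_t+\mu t=M_t-A_t$. Here $M$ is a local martingale, $A$ is predictable and nondecreasing, and $M_0=A_0=0$.

The continuous parts of $[M,M]$ and $[Y,Y]$ agree. The jumps of $M$ and $Y$ agree except at the jumps of $A$, which are exhausted by predictable times with disjoint graphs. At such a time $T$, on $\{T\le t\}$,
$$\Delta M_T=\Delta Y_T-E[\Delta Y_T\mid\mathcal F_{T-}].$$
This centering does not increase the second moment. Thus $E[M,M]_t\le E[Y,Y]_t$, and $M$ is a martingale with $E[M_t^2]\le\sigma^2t$.

Fix $h>0$ and a positive integer $r$. Apply Proposition 3.1 with $X_n=M_{nh}-M_{(n-1)h}$ and $\delta=\mu h$, so that $v\le\sigma^2h$. Since $A$ is nondecreasing,
$$V_n\ge\max_{1\le i\le r}\big(Y_{(n+i)h}-Y_{nh}\big),\qquad0\le n\le N-r.$$
By stationarity, the right side has the same law as $Y_{h,r}=\max_{1\le i\le r}Y_{ih}$. Letting $N\to\infty$ gives
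$$P\{Y_{h,r}\ge a\}\le\frac1{1+2\gamma a},\qquad E[Y_{h,r}^+]\le\frac4\gamma.$$
Let $r\to\infty$, and then let $h=2^{-j}\downarrow0$. By right continuity, $Y_{h,r}^+$ increases to $Y^*$. Hence $E[Y^*]\le4/\gamma$ and $P\{Y^*>a\}\le1/(1+2\gamma a)$. Applying the latter bound at levels increasing to $a$ gives (1.2). ∎

*Proof of the upper bounds in Proposition 1.6(b).* Condition 1.2 and stationary increments imply Condition 1.3, so $f(x)\le1/(1+2x)$.

For the limit, rescale so that $\mu=a=1$ and $\sigma^2=1/x$. Fix $0<\epsilon<\frac13$. The process $Y'_t=Y_t+(1-\epsilon)t$ satisfies Condition 1.2 with $\epsilon$ in place of $\mu$. Let $\tau=\inf\{t:Y'_t\ge\epsilon\}$. By (1.1),
$$P\{\tau<\infty\}\le\frac1{\epsilon^2x}.$$
By optional sampling, (1.1) also applies to $(Y'_{\tau+t}-Y'_\tau:t\ge0)$ conditioned on $\{\tau\le n\}$. Letting $n\to\infty$ shows that the event
$$F=\Big\{\tau<\infty,\ \sup_{t\ge\tau}(Y'_t-Y'_\tau)\ge\epsilon\Big\}$$
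has probability at most $1/(\epsilon^4x^2)$.

Suppose that $Y^*\ge1$ and $F$ does not occur. Choose $t$ with $Y_t\ge1-\epsilon$. Then $0<\tau\le t$, $Y'_{\tau-}\le\epsilon$, and $Y'_t-Y'_\tau<\epsilon$. Therefore
$$\Delta Y_\tau\ge1-3\epsilon+(1-\epsilon)\tau.\tag{3.7}$$

By stationarity, the jump measure of $Y$ has mean $dt\,\nu(dy)$ for a measure $\nu$ with $\int y^2\nu(dy)\le1/x$. Since $(y-b)^+\le y^2/(4b)$ for $b>0$, the expected number of jumps whose time and size satisfy (3.7) is
$$\int\frac{(y-1+3\epsilon)^+}{1-\epsilon}\,\nu(dy)\le\frac1{4(1-\epsilon)(1-3\epsilon)x}.$$
Thus
$$xf(x)\le\frac1{4(1-\epsilon)(1-3\epsilon)}+\frac1{\epsilon^4x}.$$
Let $x\to\infty$ and then $\epsilon\downarrow0$. ∎

## 4 Discrete time processes

**Condition 4.1.** $(X_n:n\ge1)$ is a strictly stationary martingale difference sequence with $E[X_1^2]\le\sigma^2$, and $S_n=X_1+\dots+X_n-\mu n$.

**Proposition 4.2.** *(a) Under Condition 4.1, for $a\ge0$,*
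$$P\{S_n\ge a\text{ for some }n\ge1\}\le\frac{\sigma^2}{\sigma^2+\mu^2+2\mu a},\tag{4.1}$$
*and $E[\sup_{n\ge0}S_n]\le4\sigma^2/\mu$.*

*(b) For $a=0$, equality in (4.1) is possible for all $\mu$ and $\sigma^2$. Given $\gamma,a,\epsilon>0$, there are $\mu$ and $\sigma^2$ with $\mu/\sigma^2=\gamma$, and a sequence satisfying Condition 4.1, for which the probability in (4.1) is at least $\frac1{1+2\gamma a}-\epsilon$.*

*Proof. (Proof of (a))* Apply Proposition 3.1 with $\delta=\mu$. For $n\le N-r$, the variable $V_n$ stochastically dominates $\max_{1\le i\le r}S_i$. Let $N\to\infty$ and then $r\to\infty$.

*(Proof of (b))* For $a=0$, take independent variables equal to $\mu$ with probability $\sigma^2/(\sigma^2+\mu^2)$, and equal to $-\sigma^2/\mu$ otherwise.

For $a>0$, use Example 1 at a level slightly above $a$. This gives a process $Y$ with $P\{Y^*>a\}>\frac1{1+2\gamma a}-\epsilon$. The samples $S_n=Y_{nh}$ satisfy Condition 4.1 with both parameters multiplied by $h$, so their ratio is still $\gamma$. As $h=2^{-j}\downarrow0$, the probability that some sample exceeds $a$ increases to $P\{Y^*>a\}$. ∎

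## 5 Discussion

The variables $k_n$ in Section 3 explain the form of (1.2). Since $b\le\delta$ in (3.4) and $E[D^2]\ge\delta^2$ in (3.3),
$$P(V_n\ge a\mid\mathcal F_n)\le\frac{k_n}{k_n+a}\quad(a>0),\qquad\frac1N\sum_{n=0}^{N-1}E[k_n]\le\frac v{2\delta}.$$
The first inequality is Hajek's bound with the random parameter $1/k_n$ in place of $\gamma$. The second says that the $k_n$ obey Kingman's bound on average.

The factor two is also visible in Example 1. As in Hajek's construction, the process reaches its target without overshoot. Here, however, each upward jump is followed by a downward jump of the same size, and half of the quadratic variation is spent on these downward jumps.

Two quantities remain undetermined. One is $K$. A single burst in Example 2 gives the value 2, which is Kingman's constant $\frac12$ multiplied by the constant 4 in Doob's $L^2$ inequality. The second burst shows that this natural candidate is too small. The other is $f(x)$ at a fixed $x>0$, for which Proposition 1.6 gives bounds and the behavior at both ends of the range.

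## 6 Related inequalities

### 6.1 Bounds without stationarity

The discrete-time analogue of (1.1) with conditional variances is the inequality of Dubins and Savage [5]. When only $E[M_t^2]\le\sigma^2t$ is known, Chow's martingale form [2] of the Hájek–Rényi inequality bounds the probability that $M$ crosses the line $a+\mu t$ by $1/(\gamma a)$. Hajek's examples show that (1.2) is false without stationarity.

### 6.2 Kingman's bound

Suppose the increments are stationary and independent, and let $m=E[Y^*]$. Restarting the process at a first passage time gives $m\ge(a+m)P\{Y^*\ge a\}$. Together with Kingman's bound $m\le1/(2\gamma)$, this yields (1.2) in the independent case.

Kingman's proof squares the recursion for the waiting time in a queue, and (3.3) adapts that calculation. His argument extends directly to martingale differences, but it then bounds the maximum of the *time-reversed* walk. Independence makes the forward and reversed maxima equal in law. Proposition 1.5 shows that the forward maximum can have a substantially larger mean.

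### 6.3 The max-plus decomposition

With $k_N=0$, the recursion for $\xi_n$ amounts to the representation
$$S_n=E_n\Big[\max_{n\le j\le N}(S_j-k_j)\Big].$$
This is the finite, discrete form of the max-plus decomposition of El Karoui and Meziou [6]. It is related to the representation theorem of Bank and El Karoui [1] and, for random walks, to work of Darling, Liggett and Taylor [3]. The representation is due to those authors. The step added here is to combine it with the second moment identity (3.3) and the estimate (3.4).

### 6.4 Stationary martingale differences

The case $a=0$ of (4.1) also follows from the maximal ergodic theorem and the Cauchy–Schwarz inequality. Deviation estimates for stationary martingale differences were obtained by Lesigne and Volný [10] and Giraudo [7]. They concern rates of decay rather than best constants for crossing a line.

One discrepancy should be pointed out. Proposition 2.6 in the cited version of [7] asserts that $\sum_n2^nP\{|X_1+\dots+X_{2^n}|>2^n\}$ can diverge for square integrable stationary martingale differences. This is incompatible with the mean bound in Proposition 4.2(a). Its starting point, Lemma 2.5 of [7], asserts in particular that
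$$\sum_{n\ge0}2^nP\{\zeta_1+\dots+\zeta_{2^n}>4^n\}\tag{6.1}$$
can diverge for a stationary sequence of integrable $\zeta_i\ge0$.

That lemma cannot hold as stated. Call a dyadic block $I\subseteq\{1,\dots,2^N\}$ heavy if $\sum_{i\in I}\zeta_i>|I|^2$. The squared lengths of all dyadic subblocks of $I$ sum to at most $2|I|^2$. Since the maximal heavy blocks are disjoint,
$$\sum_{I\text{ heavy}}|I|^2\le2\sum_{i\le2^N}\zeta_i.$$
Taking expectations, dividing by $2^N$, and letting $N\to\infty$ bounds (6.1) by $2E[\zeta_1]$.
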